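\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array,float}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\A}{\approx}
\newcommand{\B}{\not\approx}
\newcommand{\NG}{\mathit{NG}}
\newcommand{\GC}{\mathit{GC}}
\newcommand{\Gr}{\mathit{Gr}_G}
\newcommand{\Rep}{\mathit{Rep}}
\newcommand{\Sp}{\mathit{Sup}^{+}(G)}
\newcommand{\nf}[1]{{\downarrow_{#1}}}

\title{Dynamic E-unification for General Clauses,\\ and for Horn Clauses under Changing Orderings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Han and Lynch proved that a set of non-ground (dis)equations is satisfiable if it is saturated by superposition and instantiation modulo a ground model. We extend their theorem to arbitrary clauses with equality. We then prove refutational completeness for fair runs in which the ground model may be replaced at every step, and in which only tautologies and subsumed clauses are deleted. For arbitrary clauses, this holds when the orderings modulo the successive models are induced by one reduction ordering. When the non-ground clauses are Horn, it holds even if the ordering is chosen afresh for every model. The limit of such orderings need not be well-founded, so we give a completeness proof that does not use well-foundedness. Finally, we show that a left-linear confluent theory needs no ordering, provided that the ground model is closed under instantiation and treats the symbols inside left hand sides as free constructors. This removes the acyclicity check for lists with length and append.
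\end{abstract}

\section{Introduction}

An SMT solver handles a quantified theory by proposing a model $G$ of its ground clauses and instantiating the quantified clauses with terms from $G$. The new instances may contradict $G$, and then the solver proposes another model. If matching stops producing instances, the solver usually cannot tell whether the problem is satisfiable.

Han and Lynch~\cite{HL} address this with an inference system $\mathit{Sup}(G)$. It combines instantiation with superposition modulo $G$, and it orients equations by an ordering that depends on $G$. Their main theorem~\cite[Theorem~8]{HL} concerns non-ground clauses made of one equation or disequation, possibly with ground conditions. It says that if these clauses are saturated with respect to a model $G$ of the ground clauses, then the problem is satisfiable. Their running example is the following.

\begin{example}\label{ex:lla}
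The theory LLA describes lists with length and append:
\[
\begin{array}{ll}
(1)\ car(cons(X,Y))\A X & (5)\ app(nil,W)\A W\\
(2)\ cdr(cons(X,Y))\A Y & (6)\ s(X)\B zero\\
(3)\ len(cons(X,Y))\A s(len(Y)) & (7)\ len(nil)\A zero\\
(4)\ app(cons(X,Y),Z)\A cons(X,app(Y,Z)) &
\end{array}
\]
\end{example}

That theorem leaves three questions. The first, raised in~\cite{HL}, is whether it extends to Horn clauses or general clauses. The second is what happens when the model keeps changing, since the theorem is about one model and one ordering. The third concerns orientation. Equations 3 and 4 are oriented in~\cite{HL} by ordering the classes of $G$ so that a list is larger than its tail, which is impossible if $G$ contains a cyclic list. Even without cycles, this choice of ordering makes the second question difficult.

\begin{example}\label{ex:descent}
Add $d_0\A cons(a,app(d_0,e))$ to LLA, and write $d_{j+1}$ for $app(d_j,e)$. Instantiating Equation 4 gives $d_1\A cons(a,d_2)$, then $d_2\A cons(a,d_3)$, and so on forever. No stage contains a cycle, and each stage can be ordered. But the orderings require $d_0>d_1>d_2>\cdots$, so their limit is not well-founded. An argument by smallest counterexample cannot be applied to this limit.
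\end{example}

We define an inference system $\Sp$ for arbitrary clauses, with literal selection and redundancy, and show that saturation under a well-founded ordering implies satisfiability (Theorem~\ref{thm:static}). The only instances that it must generate are those that are false in $G$ and contain no new terms modulo $G$.

Our main result, Theorem~\ref{thm:dynamic}, is about fair runs that delete only tautologies and subsumed clauses. The solver may choose any model at any stage. Every unsatisfiable input is refuted if all the orderings are induced by one reduction ordering. If the non-ground clauses are Horn, it is refuted however the orderings modulo these models are chosen. This second case includes all the inputs considered in~\cite{HL}. It rests on a completeness theorem for orderings that are not well-founded (Theorem~\ref{thm:horn}), whose proof counts shared subterms. We do not know whether arbitrary changes of ordering are also safe for non-Horn clauses.

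For the third question, we give conditions on $G$ under which a left-linear confluent theory has a model extending $G$ (Theorem~\ref{thm:linear}). They involve no ordering, and for LLA they allow cyclic lists.

Section 2 describes ground models and unification modulo a ground model. Section 3 lists the properties we need from an ordering. Section 4 gives the inference system and proves completeness for one model. Section 5 lets the model and the ordering change. Section 6 treats left-linear theories and returns to LLA. Earlier work and open questions are discussed last.

\section{Preliminaries}

Our terminology for rewriting is that of~\cite{BN}. The signature is finite and contains a constant, and equality is the only predicate. A \emph{literal} is an unordered equation $s\A t$ or disequation $s\B t$, and $\bowtie$ stands for either sign. A \emph{clause} is a finite multiset of literals. It is \emph{Horn} if it has at most one positive literal, which is called its \emph{head}. The letter $\theta$ denotes a substitution that maps the variables under consideration to ground terms. A set of clauses is satisfiable if and only if some congruence on ground terms satisfies all its ground instances.

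Limits of models are infinite, so we describe models by their properties.

\begin{definition}
A \emph{ground model} $G$ is a congruence $=_G$ on ground terms, together with a set of ground terms called \emph{known}, such that:
\begin{itemize}
\item[(G1)] The known terms are closed under subterms and under $=_G$.
\item[(G2)] If $f(s_1,\dots,s_n)$ is unknown and $f(s_1,\dots,s_n)=_G g(t_1,\dots,t_m)$, then $f=g$ and $s_i=_G t_i$ for all $i$.
\end{itemize}
$G$ is \emph{finite} if the known terms form finitely many classes. We fix an enumeration of the ground terms, and let $\Rep(t)$ be the first term in the class of $t$.
\end{definition}

A finite satisfiable set of ground literals gives a finite ground model. Its equations generate $=_G$, and a term is known if it is equivalent to a subterm of one of the literals. This is the set $\mathit{Sub}_G(G)$ of~\cite{HL}. Property (G1) is~\cite[Lemma~1]{HL}. Property (G2) holds because an equational proof from an unknown term has no step at the top.

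\begin{definition}
$G$ \emph{satisfies} $s\A t$ if $s=_G t$. It satisfies $s\B t$ if $s$ and $t$ are known and $s\neq_G t$. It is a \emph{model} of a set of ground clauses if it satisfies a literal in each of them. An \emph{extension} of $G$ is a congruence that contains $=_G$ and does not identify two distinct known classes.
\end{definition}

A literal satisfied by $G$ is true in every extension of $G$.

When $G$ is fixed, we identify equivalent ground terms and view them as finite trees. A known term is a leaf. An unknown term $f(t_1,\dots,t_n)$ has root $f$ and children $t_1,\dots,t_n$, which are well defined by (G2). Except in Section 6, subterms and positions of ground terms refer to these trees. Replacing a subterm by a known term may make some of its ancestors known, so that they turn into a leaf. This cannot happen above an unknown subterm.

\begin{lemma}\label{lem:pos}
If $(u|_p)\theta$ is unknown, then it is the subterm of $u\theta$ at $p$. Conversely, let $l$ be an unknown subterm of $u\theta$ at position $p$. Then either $p$ is a non-variable position of $u$ with $(u|_p)\theta=l$, or $l$ is a subterm of $X\theta$ for a variable $X$ of $u$.
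\end{lemma}

\begin{proof}
Use induction on $u$. Both claims are clear if $u$ is a variable or $p$ is the root. Otherwise $u=f(u_1,\dots,u_n)$ and $u\theta$ is unknown by (G1). Its children are then $u_1\theta,\dots,u_n\theta$, and the induction hypothesis applies.
\end{proof}

An inference modulo $G$ records the ground equations that justify its unifier. Since $G$ will change, we fix how they are chosen. A \emph{query} asks whether a given term is known, or whether two given terms are equivalent. Note that $\Rep(t)$ is found with finitely many queries.

\begin{lemma}\label{lem:unif}
There is a procedure that, given $s,s',\theta$ with $s\theta=_G s'\theta$, makes finitely many queries and returns a substitution $\sigma$ and a finite set $\Delta$ of ground equations such that
\[
G\text{ satisfies }\Delta,\qquad \Delta\models s\sigma\A s'\sigma,\qquad X\sigma\theta=_G X\theta\ \text{ for all }X.
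\]
For fixed $s$ and $s'$, it has finitely many outputs when $G$ is finite and $\theta$ varies, and also when $\theta$ is fixed and $G$ varies.
\end{lemma}

\begin{proof}
Start with a list containing the pair $(s,s')$. Remove the first pair $(p,q)$, apply the first case that fits, and repeat. Every binding is composed into $\sigma$ and applied to all pairs.
\begin{enumerate}
\item If $p$ and $q$ are syntactically identical, do nothing.
\item If one is a variable that does not occur in the other, bind it to the other.
\item If $p\theta$ is known, bind each variable $X$ of $p$ and $q$ to $\Rep(X\theta)$, and add the resulting ground equation to $\Delta$.
\item Otherwise add the pairs of corresponding arguments of $p$ and $q$.
\end{enumerate}
In the last case neither term is a variable, since by Lemma~\ref{lem:pos} the tree $p\theta$ would be a proper subterm of itself. So $p$ and $q$ have the same root by (G2).

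Each step preserves three facts: $\theta$ solves all pairs modulo $G$, $X\sigma\theta=_G X\theta$, and $s\sigma\A s'\sigma$ follows from $\Delta$ and the pairs. Each step removes a variable, or else reduces the size of the list without adding one. So the procedure halts. In both situations of the last claim, each step has finitely many possible results, and K\"onig's lemma applies.
\end{proof}

\section{Orderings Modulo $G$}

We take as axioms the weak forms of monotonicity and of the subterm property introduced in~\cite{HL}. We do not assume well-foundedness.

\begin{definition}
A \emph{$G$-ordering} is a strict total ordering $\succ$ on the classes of $=_G$ such that:
\begin{itemize}
\item[(O1)] Every unknown term is larger than every known term.
\item[(O2)] If $f(\dots,s,\dots)$ is unknown, then $f(\dots,s,\dots)\succ s$.
\item[(O3)] If $f(\dots,s,\dots)$ is unknown and $s\succ t$, then $f(\dots,s,\dots)\succ f(\dots,t,\dots)$.
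\end{itemize}
\end{definition}

\begin{example}\label{ex:induced}
Add a constant $c_t$ for each ground term $t$. Let $>$ be a reduction ordering, total on ground terms, in which these constants are smaller than all other ground terms. Let $t\nf{G}$ be the tree of $t$ with each known leaf $u$ written as $c_{\Rep(u)}$. Define $s\succ t$ by $s\nf{G}>t\nf{G}$. This is the ordering of~\cite{HL}, and we call it the $G$-ordering \emph{induced} by $>$. It is well-founded and satisfies (O1). The subterm property of $>$ gives (O2). Property (O3) follows from (O1) if $f(\dots,t,\dots)$ is known, and from monotonicity of $>$ otherwise.

More generally, take any total ordering of the known classes, place them below all function symbols in a total precedence, and compare trees by the lexicographic path ordering. The result is a $G$-ordering.
\end{example}

We compare ground literals as multisets, taking $s\A t$ as $\{s,t\}$ and $s\B t$ as $\{s,s,t,t\}$. Ground clauses are compared as multisets of literals.

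\begin{definition}
A \emph{system} is a set $R$ of ground rules $l\to r$, with $l$ unknown and $l\succ r$, in which no left hand side is a subterm of the left hand side of another rule. We write $R_{\prec l}$ for the rules whose left hand side is smaller than $l$, and $=_R$ for the congruence generated by $=_G$ and $R$. A clause is \emph{true in $R$} if it is true in $=_R$.
\end{definition}

Systems rewrite trees, and every step decreases $\succ$ by (O3). So the reductions of a term $t$ only use rules whose left hand side is at most $t$. A finite system behaves well even if the ordering has infinite descending chains.

\begin{lemma}[Convergence]\label{lem:conv}
Let $R$ be a system, and suppose that $R$ is finite or $\succ$ is well-founded. Then $R$ is terminating and confluent, $s=_R t$ holds exactly when the normal forms $s\nf{R}$ and $t\nf{R}$ are equal, and $=_R$ is an extension of $G$.
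\end{lemma}

\begin{proof}
Termination is clear if $\succ$ is well-founded, so let $R$ be finite. Call a term bad if it starts an infinite reduction. A bad term has a minimal bad subterm, and an infinite reduction of that subterm has a step at the root. So every bad term is at least as large as some bad left hand side. If there are bad terms, let $l$ be the smallest bad left hand side. The only step from $l$ leads to its right hand side $r$. Then $r$ is bad and $r\prec l$, a contradiction.

Two distinct redexes of a term are at disjoint positions. By Lemma~\ref{lem:pos}, each survives the contraction of the other, so the two steps commute. Hence $R$ is confluent. The same lemma shows that steps can be performed inside any context, so convertibility by $R$ is $=_R$. Known terms are irreducible, so distinct known classes stay distinct.
\end{proof}

\section{The $\Sp$ Inference System}

As in~\cite{HL}, the solver holds a set $\GC$ of ground clauses, and the saturation procedure holds a set $\NG$. A member of $\NG$ has the form $\neg\Gamma\lor C$. The \emph{guard} $\Gamma$ is a finite conjunction of ground equations, empty for input clauses, and $C$ is an arbitrary clause. The member is \emph{active} if $G$ satisfies $\Gamma$. We put
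\[
\Gr(\NG)=\{\,C\theta \mid \neg\Gamma\lor C\in \NG\text{ is active}\,\}.
\]
A fixed selection function marks some negative literals of each $C$, possibly none. Given $\theta$, a literal $L$ of $C$ is \emph{eligible} if it is selected, or if nothing is selected and $L\theta$ is maximal in $C\theta$.

\subsection{The $\Sp$ Inference Rules}

The rules are in Figure~\ref{fig:rules}. An \emph{inference} consists of a rule, premises with disjoint variables, the literals and positions used, and a \emph{witness} $\theta$ on the variables of the premises. It is \emph{enabled} for $(G,\succ)$ if its premises are active and the side conditions hold. In the last three rules, $\sigma$ and $\Delta$ are computed from $s,s',\theta$ by Lemma~\ref{lem:unif}. The \emph{ground conclusion} is the conclusion without its guard and with $\theta$ in place of $\sigma$.

\begin{figure}[H]
\centering\small
\renewcommand{\arraystretch}{2.6}
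\begin{tabular}{|m{2cm}|c|m{5.4cm}|}
\hline
\textbf{Rule} & \textbf{Inference} & \textbf{Conditions on the witness}\\ \hline
Instantiation &
$\dfrac{\neg\Gamma\lor C}{\neg\Gamma\lor C\sigma}$ &
All terms of $C\theta$ are known, and $G$ satisfies no literal of $C\theta$. Here $X\sigma=\Rep(X\theta)$.\\ \hline
Superposition &
$\dfrac{\neg\Gamma_1\lor C\lor s\A t\qquad \neg\Gamma_2\lor D\lor u[s']\bowtie v}{\neg\Delta\lor\neg\Gamma_1\lor\neg\Gamma_2\lor(C\lor D\lor u[t]\bowtie v)\sigma}$ &
$s\theta=_G s'\theta$ is unknown, $s'$ is not a variable, $s\theta\succ t\theta$ and $u\theta\succ v\theta$. Both literals are eligible, and strictly maximal if positive.\\ \hline
Equality Resolution &
$\dfrac{\neg\Gamma\lor C\lor s\B s'}{\neg\Delta\lor\neg\Gamma\lor C\sigma}$ &
$s\theta=_G s'\theta$, and $s\B s'$ is eligible.\\ \hline
Equality Factoring &
$\dfrac{\neg\Gamma\lor C\lor s'\A t'\lor s\A t}{\neg\Delta\lor\neg\Gamma\lor(C\lor s'\A t'\lor t\B t')\sigma}$ &
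$s\theta=_G s'\theta$ is unknown, $s\theta\succ t\theta$, and $s\A t$ is eligible.\\ \hline
\end{tabular}
\caption{The $\Sp$ inference rules}\label{fig:rules}
\end{figure}

Every conclusion follows from its premises, whatever $G$ is. Conclusions of Instantiation go to $\GC$. Other conclusions go to $\NG$, or optionally to $\GC$ if they have no variables. If $\NG$ and $G$ are finite, there are finitely many conclusions.

\begin{example}
Let $\GC=\{g(a)\A c,\ h(b)\B b\}$, let $G$ be given by these two literals, and let $\NG$ consist of the two premises below. With the witness $\{X\mapsto a,Y\mapsto b,Z\mapsto b\}$, Superposition gives
\[
\frac{h(Y)\A Y\lor f(g(X),Y)\A X\qquad f(c,Z)\B a}{g(a)\B c\ \lor\ h(Z)\A Z\ \lor\ a\B a}.
\]
Instantiating $Z$ with $b$ now makes $\GC$ unsatisfiable.
\end{example}

\subsection{Completeness for One Model}

We use two notions of saturation. The first allows the usual redundancy criterion. The second essentially allows only tautologies and subsumption.

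\begin{definition}
Suppose that no Instantiation from $\NG$ is enabled, and consider the other enabled inferences from $\NG$.
\begin{itemize}
\item $\NG$ is \emph{saturated} if each ground conclusion is true in every extension of $G$ that satisfies the members of $\Gr(\NG)$ smaller than the largest premise instance.
\item $\NG$ is \emph{closed} if each ground conclusion is true in every extension of $G$, or contains a member of $\Gr(\NG)$ as a submultiset.
\end{itemize}
\end{definition}

A closed set is saturated, because a ground conclusion is smaller than the largest premise instance. Indeed, it is obtained from the last premise by replacing one literal with smaller ones, except possibly in a Superposition at the top of a positive literal. In that case all its literals are smaller than the larger of the two equations used.

Both of our completeness proofs use the case analysis of Bachmair and Ganzinger~\cite{BG}. We isolate it in a form that involves no induction.

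\begin{definition}
A \emph{support} for a rule $l\to r$ of a system $R$ is an instance $C\lor l\A r$ of an active clause with no selected literal, such that $l\A r$ is strictly maximal and $C$ is false in $R$. A \emph{supported system} is a system with a chosen support for each rule.
\end{definition}

All terms of such a support are at most $l$, and the terms in its negative literals are smaller than $l$. In particular, it remains a support if rules with left hand sides larger than $l$ are added or removed.

\begin{lemma}[Reduction]\label{lem:red}
Suppose that no Instantiation is enabled. Let $R$ be a supported system, where $R$ is finite or $\succ$ is well-founded, and let $D\in\Gr(\NG)$ be false in $R$. Then one of the following holds.
\begin{enumerate}
\item[(a)] $D$ rewrites by $R$, in one or more steps, to a member of $\Gr(\NG)$.
\item[(b)] Some enabled inference has $D$ as its last premise instance, a support of $R$ as its other premise instance if it has one, and a ground conclusion that is false in $R$.
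\item[(c)] $D=C\lor l\A r$, where $l$ is irreducible by $R$, and $R_{\prec l}\cup\{l\to r\}$ is a supported system in which $D$ supports $l\to r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D=D_0\theta$, where $\neg\Gamma\lor D_0$ is active. If $X\theta$ is reducible for a variable $X$ of $D_0$, then rewriting $X\theta$ gives (a), by Lemma~\ref{lem:pos}. So assume that there is no such variable.

$G$ satisfies no literal of $D$, because $=_R$ is an extension of $G$. As Instantiation is not enabled, $D$ contains an unknown term. By (O1), its largest term is unknown. Let $L=u\bowtie v$ be an eligible literal of $D_0$, with $u\theta\succeq v\theta$. If $L$ is positive, then nothing is selected and $u\theta$ is the largest term of $D$.

\medskip\noindent
Case 1: $u\theta=_G v\theta$. Then $L$ is negative, since it is false. Equality Resolution gives (b). From now on $u\theta\succ v\theta$.

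\medskip\noindent
Case 2: $L$ is positive, and another literal of $D$ has the form $u\theta\A w$ with $w=_R v\theta$. Equality Factoring replaces $L\theta$ by the false literal $v\theta\B w$, which gives (b). From now on $L\theta$ is strictly maximal if it is positive.

\medskip\noindent
Case 3: $u\theta$ is reducible by a rule $l\to r$ of $R$. By Lemma~\ref{lem:pos}, the redex is at a non-variable position of $u$. So Superposition from the support of this rule is enabled. It rewrites $L\theta$ and adds the other literals of the support, which are false. This gives (b).

\medskip\noindent
Case 4: None of these cases applies. If $L$ were negative, we would have $u\theta\nf{R}=v\theta\nf{R}\prec u\theta$, and $u\theta$ would be reducible. So $D=C\lor l\A r$ with $l=u\theta$ and $r=v\theta$. The set $R'=R_{\prec l}\cup\{l\to r\}$ is a system, because $l$ is irreducible and larger than the other left hand sides. The old rules keep their supports. A literal of $C$ whose sides are smaller than $l$ has the same truth value in $R'$ as in $R$. Any other literal of $C$ is $l\A w$ with $w\prec r$. It is true in $R'$ only if $w=_R r$, which was Case 2. So $C$ is false in $R'$, and (c) holds.
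\end{proof}

\begin{theorem}[General clauses]\label{thm:static}
Let $G$ be a model of $\GC$, finite or infinite, and let $\succ$ be a well-founded $G$-ordering. If $\NG$ is saturated, then some extension of $G$ satisfies $\Gr(\NG)\cup\GC$.
\end{theorem}

\begin{proof}
We go through $\Gr(\NG)$ in increasing order, letting each instance produce at most one rule. Let $R_D$ be the set of rules produced before $D$. We maintain that $R_D$ is a system, supported by the instances that produced its rules, and that it satisfies every instance smaller than $D$.

If $D$ is true in $R_D$, it produces nothing. Otherwise apply Lemma~\ref{lem:red}. Outcome (a) gives a smaller false instance, which is impossible. Outcome (b) contradicts saturation, since $D$ is the largest premise instance. So (c) holds, and $D$ produces $l\to r$. The left hand sides of $R_D$ are at most $l$, and $l$ is irreducible, so they are smaller than $l$. Thus $R_D\cup\{l\to r\}$ is the supported system of (c), and it satisfies $D$.

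The term $l$ is also larger than both sides of any negative literal in an instance $C\preceq D$, because that literal is smaller than $l\A r$. So new rules do not affect earlier supports or the negative literals of earlier instances, and true positive literals stay true. The invariant is therefore preserved by each step and by unions. The set of all produced rules gives an extension of $G$ that satisfies $\Gr(\NG)$. Every extension of $G$ satisfies $\GC$.
\end{proof}

The proof is unchanged if clauses with no positive literal are placed above all other clauses, which is the convention of~\cite{HL}, since those clauses never produce rules. Taking $G$ finite and one literal in each clause then gives the completeness theorem of~\cite{HL}.

\section{Changing the Model and the Ordering}

We will analyze an infinite run through a limit of its models and orderings. By Example~\ref{ex:descent}, the limit ordering need not be well-founded. Theorem~\ref{thm:static} is false for such orderings, as the following version of Newman's example~\cite{Newman} shows.

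\begin{example}
Let the known terms be $b_0$, $b_1$ and $a_j=g^j(a)$ for $j\ge0$, all distinct, with $a_0\succ a_1\succ\cdots$. Let $\NG$ contain $f(a_j)\A f(a_{j+1})$ and $f(a_j)\A b_{j\bmod 2}$ for every $j$. The only nontrivial conclusions are $f(a_{j+1})\A b_{j\bmod 2}$. Each follows from $f(a_{j+1})\A f(a_{j+2})$ and $f(a_{j+2})\A b_{j\bmod 2}$, which are smaller than its premises. So $\NG$ is saturated. But it implies $b_0\A b_1$, so no extension of $G$ satisfies it.
\end{example}

\subsection{Completeness without Well-Foundedness}

In this subsection $\succ$ is any $G$-ordering and $\NG$ is a \emph{closed} set of Horn clauses. We build finite supported systems, repairing one false clause at a time. First we turn a false clause into a rule.

\begin{lemma}\label{lem:rule}
Let $R$ be a finite supported system, and let $D\in\Gr(\NG)$ be false in $R$. Then $D$ has a head $s\A t$, and there is a rule $l\to r$ such that $\{l,r\nf{R}\}=\{s\nf{R},t\nf{R}\}$ and $R_{\prec l}\cup\{l\to r\}$ is a supported system.
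\end{lemma}

\begin{proof}
Let $W$ contain the sides of the literals of $D$ and of the supports, and all terms to which they rewrite. $W$ is finite, because rewriting by $R$ is terminating and finitely branching. Consider the members of $\Gr(\NG)$ that are false in $R$, have all their sides in $W$, and either have no head or have a head obtained from the head of $D$ in zero or more rewrite steps. $D$ is one of them. They are multisets over a finite set of literals, so there is a smallest one, $D'$. Apply Lemma~\ref{lem:red} to it.

Outcome (a) contradicts minimality. In outcome (b), Equality Factoring is impossible because $D'$ is Horn. Equality Resolution removes a literal. Superposition with a rule $l\to r$ rewrites a literal containing $l$, and adds negative literals whose sides are in $W$ and smaller than $l$. In both cases the ground conclusion is smaller than $D'$ and false in an extension of $G$. Since $\NG$ is closed, it contains a member of $\Gr(\NG)$, and this member contradicts minimality.

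So (c) holds. Then $D'$ has a head $l\A r$ obtained by rewriting the head of $D$, and $l$ is irreducible.
\end{proof}

Adding $l\to r$ discards the rules with larger left hand sides, and they have to be inserted again. Doing so may create new known terms, smaller than all the previous ones. The next lemma shows that this process stops. The reason is that each new known term uses up an unknown term from a finite set that never gains in unknown terms.

\begin{lemma}[Completion]\label{lem:complete}
Let $R$ be a finite supported system, and let $D\in\Gr(\NG)$ be false in $R$. Then some finite supported system generates the same congruence as $=_R$ together with the head of $D$.
\end{lemma}

\begin{proof}
We transform states $(R;\,D_1,\dots,D_k;\,T)$. Here $R$ is a finite supported system, each $D_j$ is a member of $\Gr(\NG)$ with a head, and $T$ is a finite set of ground terms closed under subterms. For $1\le j\le k+1$, let $E_j$ be the congruence generated by $=_R$ and the heads of $D_1,\dots,D_{j-1}$. We maintain:
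\begin{itemize}
\item[(I1)] The negative literals of $D_j$ are false in $E_j$.
\item[(I2)] Each side of the head of $D_j$ is equal in $E_j$ to a member of $T$.
\item[(I3)] $T$ contains $l$ and $r\nf{R}$ for every rule $l\to r$ of $R$.
\end{itemize}
We start with the list $D$, which has a head by Lemma~\ref{lem:rule}, and any $T$ large enough for (I2) and (I3). No step will change $E_{k+1}$, so it suffices to reach the empty list.

\medskip\noindent
Step A: $D_1$ is true in $R$. By (I1) its head is true in $R$. We remove $D_1$. The congruences of the other clauses do not change.

\medskip\noindent
Step B: $D_1$ is false in $R$. Take $l\to r$ from Lemma~\ref{lem:rule}, and let $R'=R_{\prec l}\cup\{l\to r\}$. Let $l_1\to r_1,\dots,l_m\to r_m$ be the other rules of $R$, with $l\prec l_1\prec\cdots\prec l_m$, and let $S_1,\dots,S_m$ be their supports. For $t\in T$ define
\[
t^\circ=\begin{cases} t&\text{if $t$ is known},\\ f(t_1\nf{R},\dots,t_n\nf{R})&\text{if $t=f(t_1,\dots,t_n)$ is unknown}.\end{cases}
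\]
Let $T'=\{t^\circ\mid t\in T\}$. The new state is $(R';\,S_1,\dots,S_m,D_2,\dots,D_k;\,T')$.

We first examine $T'$. If $t$ is irreducible or is a left hand side of $R$, then $t^\circ=t$. So $T'$ contains all the terms listed in (I3) for $R$. Moreover,
\begin{equation}\label{eq:nf}
t\nf{R}\in T'\qquad\text{for all }t\in T.
\end{equation}
Indeed, the proper subterms of $t^\circ$ are irreducible. So either $t^\circ=t\nf{R}$, or $t^\circ$ is a left hand side and $t\nf{R}$ is the normal form of its right hand side. By \eqref{eq:nf}, the children of an unknown $t^\circ$ are in $T'$, so $T'$ is closed under subterms.

Now we check the invariants. By (I2) for $D_1$, the terms $l$ and $r\nf{R}$ are normal forms of members of $T$, so they are in $T'$. All right hand sides of $R'$ are smaller than $l$, so they have the same normal forms in $R'$ and $R$. This proves (I3).

The congruence attached to $S_i$ in the new state contains all rules of $R_{\prec l_i}$. These rules make the negative literals of $S_i$ false, and they rewrite $r_i$ to $r_i\nf{R}\in T'$. Also $l_i\in T'$. This proves (I1) and (I2) for $S_i$.

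Finally, $R'$ and the heads of all the $S_i$ together make up $R\cup\{l\to r\}$, which generates $E_2$. So the congruences attached to $D_2,\dots,D_k$ and to the end of the list are unchanged. For these clauses (I1) is immediate, and (I2) follows from \eqref{eq:nf}.

\medskip\noindent
Termination. Let $N$ be the number of unknown terms in the initial $T$. Every unknown member of $T'$ comes from an unknown member of $T$, so the number of unknown members never increases. If $T'$ has a known member that is not in $T$, then it comes from an unknown member of $T$, and the number strictly decreases. So only finitely many known terms ever appear in these sets. Each set is closed under subterms, so its trees have height at most $N$. Hence all the sets $T$ lie in one finite set $Y$.

By (I3), all left hand sides lie in $Y$. List $Y$ in increasing order, and represent the set of left hand sides of $R$ by a word of zeros and ones. Step B leaves the word unchanged before position $l$, and changes that position from 0 to 1. So the word increases lexicographically, and Step B occurs finitely often. Step A keeps $R$ and shortens the list. Therefore the list becomes empty.
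\end{proof}

\begin{theorem}[Horn clauses, any ordering]\label{thm:horn}
Let $G$ be a model of $\GC$, finite or infinite, and let $\succ$ be any $G$-ordering. If $\NG$ is a closed set of Horn clauses, then some extension of $G$ satisfies $\Gr(\NG)\cup\GC$.
\end{theorem}

\begin{proof}
Let $F$ be a finite subset of $\Gr(\NG)$. Start with the empty system, and apply Lemma~\ref{lem:complete} as long as some clause of $F$ is false. The congruence only grows, so a head that has been made true stays true. After at most $|F|$ rounds we have an extension of $G$ satisfying $F$.

Being an extension of $G$ is expressed by a set of propositional clauses whose atoms are ground equations. By propositional compactness, one extension satisfies all of $\Gr(\NG)$. It also satisfies $\GC$.
\end{proof}

\subsection{Completeness of Fair Runs}

We call $\neg\Gamma\lor C$ a \emph{tautology} if $C$ is valid. It \emph{subsumes} $\neg\Gamma'\lor C'$ if $\Gamma\subseteq\Gamma'$ and some instance of $C$ is a submultiset of $C'$. A clause has finitely many subsumers up to renaming, so strict subsumption is well-founded.

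\begin{definition}
A \emph{run} starts from finite sets $\NG_0$ and $\GC_0$, with all guards empty. At stage $i$, it stops with UNSAT if $\GC_i$ is unsatisfiable. Otherwise it chooses a finite model $G_i$ of $\GC_i$ and a $G_i$-ordering $\succ_i$. It may stop with SAT if $\succ_i$ is well-founded and $\NG_i$ is saturated. If it does not stop, it moves to finite sets $\NG_{i+1}$ and $\GC_{i+1}\supseteq\GC_i$ such that:
\begin{itemize}
\item Every new clause follows from the input.
\item Every deleted clause is a tautology or is strictly subsumed by a member of $\NG_{i+1}$.
\end{itemize}
\end{definition}

Successive models need not be related in any way. A run may add any consequences of the input, such as learned clauses or the instances found by triggers.

\begin{definition}
In an infinite run, let $\NG_\infty$ be the set of clauses that belong to all but finitely many $\NG_i$. A conclusion is \emph{recorded} if it belongs to some $\GC_j$. The conclusion of a rule other than Instantiation is also recorded if it is a tautology or is subsumed by a member of some $\NG_j$. The run is \emph{fair} if, for each inference with premises in $\NG_\infty$, there are only finitely many stages at which it is enabled and has a conclusion that is never recorded. Finite runs are fair.
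\end{definition}

An inference includes its witness. So fairness requires nothing of an overlap unless one witness enables it infinitely often. For a concrete fair strategy, enumerate all possible inferences. At stage $i$, add the conclusions of those among the first $i$ that are enabled and have their premises in $\NG_i$, and do nothing else. We call this the \emph{enumeration strategy}.

\begin{theorem}[Refutational completeness]\label{thm:dynamic}
The answers SAT and UNSAT are correct. A fair run on an unsatisfiable input stops with UNSAT if either
\begin{enumerate}
\item[(i)] all the orderings $\succ_i$ are induced by the same reduction ordering, or
\item[(ii)] all the sets $\NG_i$ consist of Horn clauses.
\end{enumerate}
\end{theorem}

In (ii) there is no restriction on the ground clauses in $\GC_i$, on the selection function, or on the choice of the $G_i$-orderings. The inference rules preserve the Horn property.

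\begin{proof}
UNSAT is correct because all clauses follow from the input. At every stage, each clause of $\NG_0$ is a tautology or is subsumed by a member of $\NG_i$. That member has an empty guard, so it is active. Hence SAT is correct by Theorem~\ref{thm:static}. It remains to show that the input of an infinite fair run satisfying (i) or (ii) is satisfiable.

Consider the statements ``$t$ is known'', ``$s$ is equivalent to $t$'' and ``$s$ is larger than $t$'', for syntactic ground terms $s$ and $t$. There are countably many. By a diagonal argument, there is an infinite set $I$ of stages along which each statement eventually has a constant truth value. Let these values define $G$ and $\succ$. Any finite set of statements then has the same values for $(G,\succ)$ as for $(G_i,\succ_i)$, for all large $i\in I$.

Each instance of (G1), (G2), (O1)--(O3), and of the axioms for a congruence and a total ordering of its classes, involves finitely many statements. So $G$ is a ground model and $\succ$ is a $G$-ordering. For the same reason, $G$ is a model of every $\GC_j$. Under (i), the terms $s\nf{G}$ and $t\nf{G}$ are determined by finitely many queries. So $\succ$ is induced by the same reduction ordering, and it is well-founded.

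Next, let $C$ be a member of some $\NG_j$ that is not a tautology. Among its subsumers that occur in the run, choose one that is minimal under strict subsumption. It is not a tautology, so it is never deleted. Hence $C$ is subsumed by a member of $\NG_\infty$.

We show that $\NG_\infty$ is closed for $(G,\succ)$. Take an inference from $\NG_\infty$ that is enabled for $(G,\succ)$. Whether it is enabled depends on finitely many statements. By Lemma~\ref{lem:unif}, so does its conclusion. Thus for all large $i\in I$ it is enabled with the same conclusion as for $G$. By fairness this conclusion is recorded. Its guard is satisfied by $G$, and the $\theta$-instance of the rest of it is the ground conclusion, modulo $G$.

\medskip\noindent
Case 1: The conclusion is in some $\GC_j$. Then $G$ satisfies one of its literals, which cannot come from the guard. So $G$ satisfies a literal of the ground conclusion. For Instantiation this contradicts the side condition. For the other rules, the ground conclusion is true in every extension of $G$.

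\medskip\noindent
Case 2: The rule is not Instantiation, and the conclusion is a tautology. Again the ground conclusion is true in every extension.

\medskip\noindent
Case 3: Otherwise the rule is not Instantiation, and the conclusion is subsumed by a member of $\NG_\infty$. That member is active, so the ground conclusion contains a member of $\Gr(\NG_\infty)$.

\medskip
So $\NG_\infty$ is closed. By Theorem~\ref{thm:static} under (i), and by Theorem~\ref{thm:horn} under (ii), some extension of $G$ satisfies $\Gr(\NG_\infty)\cup\GC_0$. Every clause of $\NG_0$ is a tautology or is subsumed by a member of $\NG_\infty$ with an empty guard. So this extension satisfies the input.
\end{proof}

The choice of models cannot even delay a refutation for an unbounded time.

\begin{corollary}
Fix an unsatisfiable input and a reduction ordering as in Example~\ref{ex:induced}. There is an $n$ such that the enumeration strategy, with the induced orderings, answers UNSAT within $n$ stages for every choice of models. If $\NG_0$ is Horn, there is one $n$ that works for every choice of models and $G_i$-orderings.
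\end{corollary}

\begin{proof}
Form the tree of possible sequences of pairs $(\NG_i,\GC_i)$. An inference has finitely many possible conclusions as the model varies, by Lemma~\ref{lem:unif} and the definition of $\Rep$. So the tree is finitely branching. An infinite branch would give an infinite fair run, contrary to Theorem~\ref{thm:dynamic}. By K\"onig's lemma the tree is finite.
\end{proof}

\section{Left-Linear Theories and the List Example}

If $G$ contains $c\A cons(a,c)$, no $G$-ordering orients Equation 4 of LLA from left to right. For unknown $t$, its left hand side has the instance $app(c,t)$, which is a proper subterm of the corresponding right hand side $cons(a,app(c,t))$. For left-linear theories we can avoid orderings altogether.

Let $P$ be an ordinary term rewriting system, so that no left hand side is a variable and no right hand side has extra variables. A \emph{pattern symbol} is a function symbol that occurs below the root in a left hand side. We use two classical facts. Two left-linear systems with no critical pairs between them commute~\cite{RV}. The union of two commuting confluent relations is confluent (the Hindley--Rosen lemma, see~\cite{BN}). In this section terms are syntactic objects.

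\begin{theorem}[No ordering]\label{thm:linear}
Let $P$ be left-linear and confluent, and let $G$ be a ground model such that:
\begin{enumerate}
\item[(1)] If $l\to r\in P$ and $l\theta$ is known, then $l\theta=_G r\theta$.
\item[(2)] If $k$ and $k'$ are pattern symbols and $k(s_1,\dots,s_n)=_G k'(t_1,\dots,t_m)$, then $k=k'$ and $s_i=_G t_i$ for all $i$.
\end{enumerate}
Then the congruence $M$ generated by $=_G$ and the ground instances of $P$ is an extension of $G$. Moreover, let $f\neq g$ be symbols that are not roots of left hand sides. If $M$ identifies a term with root $f$ and a term with root $g$, then $=_G$ also identifies two terms with these roots.
\end{theorem}

\begin{proof}
Add a constant $[t]$ for the class of each known term $t$, and regard it as a member of that class. Let $U$ consist of the rules $[t]\to k([t_1],\dots,[t_n])$, where $t=k(t_1,\dots,t_n)$ is known and $k$ is a pattern symbol. By (2), each constant has at most one rule, so $U$ is orthogonal and therefore confluent. $P$ remains confluent with the new constants, which it treats like variables. There are no critical pairs between $P$ and $U$. So $S=P\cup U$ is confluent.

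Write $t\Rightarrow t'$ if $t'$ is obtained by replacing zero or more disjoint known subterms $u$ of $t$ by $[u]$. We say that these subterms are collapsed. By (G2), equivalent terms give the same result when all maximal known subterms are collapsed. So $\Rightarrow$ is confluent and generates $=_G$. By (1) and (G1), an $S$-step from a known term stays in its class.

We claim that if $t\Rightarrow t'$ and $t\to_S t''$, then $t'\to_S^* w$ and $t''\Rightarrow w$ for some $w$.

\medskip\noindent
Case 1: The redex is a collapsed subterm or lies inside one. The step does not change the class of that subterm, so $t''\Rightarrow t'$.

\medskip\noindent
Case 2: The redex is disjoint from all collapsed subterms. The two steps can be done in either order.

\medskip\noindent
Case 3: The redex properly contains collapsed subterms. Then the step is $t=C[l\theta]\to C[r\theta]$ for a rule of $P$. Suppose that a collapsed subterm is $p\theta$, at the position of a non-variable subterm $p$ of $l$. For the variables of $p$, put $X\theta'=[X\theta]$. All function symbols of $p$ are pattern symbols, so $[p\theta]\to_U^* p\theta'$ by induction on $p$. For each remaining variable $X$ of $l$, let $X\theta'$ be the subterm of $t'$ at the position of $X$. Since $l$ is linear, $\theta'$ is well defined, and $X\theta\Rightarrow X\theta'$ for all $X$. Let $C'$ be the context $C$ after collapsing. Then $t'\to_U^* C'[l\theta']\to_P C'[r\theta']$, and $t''\Rightarrow C'[r\theta']$.

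\medskip
Induction on the number of $S$-steps, and then on the number of $\Rightarrow$-steps, shows that $\to_S$ and $\Rightarrow$ commute. So their union is confluent, and terms identified by $M$ have a common reduct. A known term reduces only within its class. Hence $M$ is an extension of $G$.

Finally, suppose that terms with roots $f$ and $g$ have a common reduct $w$. These roots can only disappear when the whole term is collapsed. This happens in at least one of the two reductions, so $w$ is known. The last term with root $f$ before any such collapse in the first reduction is then equivalent to $w$, and the same holds for $g$ in the second reduction.
\end{proof}

Left-linearity cannot be dropped, even if $P$ terminates. We adapt an example of Huet~\cite{Huet}.

\begin{example}
Let $P=\{f(s(X))\to g(f(X)),\ h(X,X)\to a,\ h(X,g(X))\to b\}$. It terminates and has no critical pairs, so it is confluent. The ground model given by $\{c\A s(c),\ a\B b\}$ satisfies (1) and (2). But $M$ identifies $f(c)$ with $g(f(c))$. So it identifies $h(f(c),f(c))$ with both $a$ and $b$.
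\end{example}

We now apply the theorem to LLA.

\begin{corollary}\label{cor:lla}
Let $G$ be a model of $\GC\cup\{len(nil)\A zero\}$ such that:
\begin{itemize}
\item $G$ satisfies each ground instance of Equations 1--5 whose left hand side is known.
\item If $cons(u,v)=_G cons(u',v')$, then $u=_G u'$ and $v=_G v'$.
\item There are no $u,v$ with $cons(u,v)=_G nil$ or $s(u)=_G zero$.
\end{itemize}
Then $\GC$ together with LLA is satisfiable.
\end{corollary}

\begin{proof}
Equations 1--5, read from left to right, form an orthogonal system whose pattern symbols are $cons$ and $nil$. Theorem~\ref{thm:linear} gives an extension of $G$ that satisfies them. Its last claim, for $s$ and $zero$, gives Disequation 6.
\end{proof}

For example, $\{c\A cons(a,c),\ len(nil)\A zero\}$ is recognized as satisfiable with no inference at all, although it fails the cycle test of~\cite{HL}. Satisfiability here is in the first-order theory LLA, whose models may contain infinite lists.

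The injectivity condition is not listed in~\cite[Section~6]{HL}, but it is needed even without cycles. The set $\{cons(a,b)\A cons(a',b),\ a\B a',\ len(nil)\A zero\}$ meets the other two conditions and contradicts Equation 1. In terms of Superposition, Equation 1 overlaps with itself modulo $G$.

\section{Related Work and Conclusion}

The closest work is that of Han and Lynch~\cite{HL}. We take from it the setting, the separation of known from unknown terms, the weak monotonicity and subterm properties, and the guarded Superposition rule. Lynch and Miner~\cite{LM} obtain complete triggers from saturation for general clauses without equality. Dross et al.~\cite{Dross} obtain decision procedures from triggers when the user proves completeness and termination. Briefs and Weidenbach~\cite{BW} extend instantiation-based SMT solving with non-ground clause learning. Our Instantiation rule asks for conflicting instances in the sense of~\cite{RTM}, and Lemma~\ref{lem:unif} is a simple form of the unification problem studied in~\cite{BFR}.

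DPLL($\Gamma$)~\cite{dMB}, SMELS~\cite{SMELS} and AVATAR~\cite{AVATAR} also combine superposition with a changing ground assignment, and attach ground assumptions to derived clauses. They use syntactic unification and a fixed ordering. The idea of proving completeness at a limit point of the models comes from Ebner, Blanchette and Tourret~\cite{EBT}. In our setting the unifiers and the ordering also depend on the model, and have to pass to the limit with it.

Sattler-Klein~\cite{SK} showed that Huet's completion procedure, which interreduces its rules, becomes incomplete if the ordering may change. Our runs do not interreduce. Bofill et al.~\cite{BGNR} and Bofill and Rubio~\cite{BR} prove completeness of ordered paramodulation while giving up monotonicity, and then the subterm property. They keep well-foundedness, which is the property that Theorem~\ref{thm:horn} gives up. Counting shared subterms is familiar from polynomial algorithms for ground completion~\cite{GNPRS,PSK}. In Lemma~\ref{lem:complete} it serves to bound the known terms that can appear.

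We have extended completeness of superposition modulo a ground model to general clauses, and proved that fair runs refute every unsatisfiable input when the orderings are induced by one reduction ordering. For Horn clauses the ordering may change freely. For left-linear confluent theories, the conditions of Theorem~\ref{thm:linear} replace it.

Some questions remain. Our proof for freely changing orderings does not cover non-Horn clauses. There, a new rule can make another positive literal of a support true, and the rule it supported need not return in Lemma~\ref{lem:complete}. We allow full redundancy in the test for SAT, but we have not shown that a run may simplify by rewriting infinitely often. Finally, our results do not guarantee termination on satisfiable inputs, and it would be useful to know for which theories some choice of models always ends in a saturated state.

\end{document}
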